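# Testing the Lipschitz Property over Arbitrary Known Distributions and its Applications to Data Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Dixit, Jha and Thakurta reduced testing privacy to testing the Lipschitz property, gave a tester for product distributions, and asked what can be done for correlated data. We give a positive and a negative answer. In both, the distribution is known to the tester and only queries are counted.

For **every** distribution on $\{0,1\}^d$, Lipschitz functions can be distinguished from functions that are $\epsilon$-far from $O(\sqrt d)$-Lipschitz with $O(\epsilon^{-2}d\log^3 d)$ queries. More generally, the factor $O(\sqrt{\log N})$ is achievable for every distribution on every $N$-point metric space, with a number of queries polynomial in $\log N$, $1/\epsilon$ and the number of distance scales. The tester is nonadaptive and has one-sided error. For such testers on general metric spaces, the factor is optimal up to $O(\log\log N)$.

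On the other hand, no polynomial number of queries achieves a factor $d^{o(1)}$ for all distributions on $\{0,1\}^d$, even with adaptivity and two-sided error. The hard distribution can be chosen to be pairwise independent, or to be a low-temperature Ising model. Both results carry over to testing pure differential privacy, given access to output probabilities, with an extra factor $O(\sqrt{\log 2|\Gamma|})$ in the positive result for an output set $\Gamma$.

## 1 Introduction

Suppose that a hospital is asked to run an outside program on its patient records and publish the result. The program's author says that it is differentially private. The hospital would like to check this by examining the program on a few artificial data sets. It has a statistical model of its data, and will tolerate misbehavior on data sets that are unlikely under the model. The records in such a model are seldom independent, since patients share genes, households and infections.

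**Privacy testing.** Dixit, Jha and Thakurta [DJT12] formalized this kind of check as a property testing problem. An algorithm is differentially private exactly when its scaled log-probabilities are Lipschitz functions of the data. A *$\theta$-approximate tester* accepts Lipschitz functions and rejects functions that are far from $\theta$-Lipschitz, with distance measured under the data distribution. The factor $\theta$ becomes the loss in the privacy parameter.

**Testing under correlated distributions.** The tester of [DJT12] works for product distributions. That paper leaves correlated distributions open, and names pairwise correlation as an example. The difficulty is that violations need not be visible on edges of the hypercube. A correlated distribution may have no two adjacent points in its support, while each point has very many others at moderate distance. The tester has to decide which of these pairs to compare.

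We show that there is always a good choice if a factor $O(\sqrt d)$ is allowed. For comparison, the diameter of the cube gives the trivial factor $d$, and $\sqrt d$ is the order of the sampling error in a sum of $d$ independent fair bits. We also show that any tester with polynomially many queries must lose some power of $d$ on some distributions.

### 1.1 Related Work

Lipschitz testing was introduced by Jha and Raskhodnikova [JR11]. Chakrabarty and Seshadhri [CS13] gave an optimal tester for the uniform hypercube. Chakrabarty, Dixit, Jha and Seshadhri [CDJS15] improved [DJT12] to optimal testers for product distributions on hypergrids. This is the closest positive result, and its dimension reduction relies on independence.

When the distribution is *unknown*, exponential lower bounds hold for monotonicity [HK07] and for the Lipschitz property [LLRV25]. These do not apply to a tester that knows the distribution. For monotonicity on known partial orders, Fischer et al. [FLN+02] and Yoshida [Yos26] prove strong lower bounds by hiding one matching among many, but only against nonadaptive testers. We also hide a matching. Our main task is to prevent an adaptive tester from learning which one.

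Our upper bound combines two tools from the theory of random walks. One is the entropy increment argument [KV83, BDKY15]. The other is the forward-backward martingale decomposition, as used in [NPSS06] to prove Markov type inequalities. Our lower bound uses the Reed–Muller tester of [BKSSZ10], the Cayley graph view of locally testable codes [BGH+12, GVZ14], and Gaussian interpolation of a smoothed maximum as in [Cha05].

### 1.2 Our Contributions

- **A tester for every known distribution.** We achieve the factor $O(\sqrt{\log N})$ on any finite metric space, where $N$ is the support size (Theorem 4.1). On the hypercube this is $O(\sqrt d)$.
- **Near-optimality of the factor.** On a Euclidean grid with $N$ points, nonadaptive one-sided testers with $\mathrm{polylog}\,N$ queries need factor $\Omega(\sqrt{\log N}/\log\log N)$ (Theorem 4.6).
- **An adaptive lower bound on the hypercube.** For every fixed $C\ge2$, any tester with $d^C$ queries needs factor $d^{\Omega(1/\log^2C)}$ on some known distribution. For constant factors, even quasi-polynomially many queries do not suffice (Theorem 5.1).
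- **Privacy testing under arbitrary correlations.** Given output probabilities, we test whether an algorithm agrees, on most data sets, with one that is differentially private on all data sets, at the loss stated in Theorem 3.1. The lower bound holds already for one-bit outputs.

All of these are bounds on queries. We do not claim that the tester's queries can be generated in polynomial time.

### 1.3 Organization of the paper

Section 2 gives definitions. Section 3 derives the privacy results from the two main theorems. Section 4 constructs the tester, and Section 5 proves the adaptive lower bound. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Differential Privacy

Data sets are elements of $\Sigma^d$, where $\Sigma$ is finite and $d\ge 2$. We write $d_H$ for Hamming distance.

**Definition 2.1** ([DMNS06]). An algorithm $\mathcal A$ with finite output set $\Gamma$ is *$\alpha$-differentially private* ($\alpha$-DP) if, for all $x,y\in\Sigma^d$ and $o\in\Gamma$,
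$$\Pr[\mathcal A(x)=o]\le e^{\alpha d_H(x,y)}\Pr[\mathcal A(y)=o].\tag{1}$$
It is *$\beta$-far from $\alpha$-DP* under a distribution $\mu$ if every $\alpha$-DP algorithm has a different output distribution from $\mathcal A$ on a set of measure greater than $\beta$.

The generalized differential privacy of [DJT12] constrains only adjacent data sets outside an exceptional set. This is vacuous when the support of $\mu$ has no adjacent points. Closeness in the sense of Definition 2.1 implies that guarantee and remains meaningful for every $\mu$.

**Lemma 2.2** ([BCSZ18, Proposition 2.1]). If (1) holds for all $x,y$ in a nonempty set $S$, then some $2\alpha$-DP algorithm on $\Sigma^d$ has the same output distribution as $\mathcal A$ at every point of $S$.

### 2.2 Lipschitz Property Testing

Let $(\mathcal T,\rho)$ be a finite metric space with a distribution $\mu$. We consider functions $f:\mathcal T\to\mathbb R^m$, and $\|\cdot\|$ denotes the maximum norm. To accommodate zero probabilities, the upper bound also allows coordinates equal to $-\infty$, with the convention $(-\infty)-(-\infty)=0$. The lower bounds use only real-valued functions.

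A function is *$\theta$-Lipschitz on $S$* if $\|f(x)-f(y)\|\le\theta\rho(x,y)$ for all $x,y\in S$. *Lipschitz* means $1$-Lipschitz on $\mathcal T$.

**Definition 2.3.** A function $f$ is *$\epsilon$-far from $\theta$-Lipschitz* if there is no set $W$ with $\mu(W)\le\epsilon$ such that $f$ is $\theta$-Lipschitz on $\mathcal T\setminus W$. A *$\theta$-approximate tester* knows $(\mathcal T,\rho,\mu,\epsilon)$ and may query $f$ anywhere. With probability at least $2/3$ it accepts if $f$ is Lipschitz, and with probability at least $2/3$ it rejects if $f$ is $\epsilon$-far from $\theta$-Lipschitz. It is *one-sided* if it always accepts Lipschitz functions.

A real function that is $\theta$-Lipschitz on $S$ extends to $\mathcal T$ by McShane's formula $\min_{y\in S}(f(y)+\theta\rho(x,y))$. So this is the usual notion of distance.

A *scale* is a number $r=2^j$, $j\in\mathbb Z$, such that two points of the support have distance in $(r/2,r]$. We write $\Lambda$ for the number of scales and $N\ge2$ for the support size. On $\Sigma^d$ we have $\Lambda=O(\log d)$ and $\log N\le d\log|\Sigma|$. Entropies use natural logarithms.

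## 3 Test for Differential Privacy

As in [DJT12], the tester has an oracle for the probabilities $\Pr[\mathcal A(x)=o]$.

**Theorem 3.1 (Privacy testing).** Let $\alpha>0$ and $\beta,\gamma\in(0,1/2)$.

1. For every known $\mu$ on $\Sigma^d$, there is a tester that always accepts $\alpha$-DP algorithms and rejects, with probability at least $1-\gamma$, algorithms that are $\beta$-far from $2\theta\alpha$-DP. Here $\theta=O(\sqrt{\log N\log 2|\Gamma|})$. The tester reads the output distribution at $O(\beta^{-2}\log N\log^3d\,\log(1/\gamma))$ data sets, using $|\Gamma|$ oracle calls for each.
2. For the $\mu$ and $\theta$ of Theorem 5.1, the query lower bound of that theorem holds for distinguishing $\alpha$-DP algorithms from algorithms that are $1/5$-far from $\theta\alpha$-DP, even when $\Gamma=\{0,1\}$.

*Proof.* For the first part, run the tester of Theorem 4.1 with $\epsilon=\beta$ on
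$$f(x)=\big(\alpha^{-1}\ln\Pr[\mathcal A(x)=o]\big)_{o\in\Gamma}.$$
If $\mathcal A$ is $\alpha$-DP, then $f$ is Lipschitz. If $f$ is $\theta$-Lipschitz outside a set $W$ of measure at most $\beta$, then by Lemma 2.2, $\mathcal A$ agrees outside $W$ with a $2\theta\alpha$-DP algorithm.

For the second part, note that the hard functions $f$ of Section 5 are nonnegative. Let $\mathcal A_f(x)$ output $1$ with probability $\frac12e^{-\alpha f(x)}$. Each oracle call is simulated by one query to $f$. For $0<p'\le p\le1/2$ we have $(1-p')/(1-p)\le p/p'$, so $\mathcal A_f$ is $\alpha$-DP when $f$ is Lipschitz. Conversely, $f$ is $\theta$-Lipschitz on any set where $\mathcal A_f$ agrees with a $\theta\alpha$-DP algorithm. ∎

## 4 Lipschitz Property Testing over Arbitrary Distributions

Throughout Sections 4.1 and 4.2, $\theta=C_0\sqrt{\ln N\ln 2m}$ for a sufficiently large absolute constant $C_0$.

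**Theorem 4.1.** For every finite metric space, every known $\mu$, and all $\epsilon\in(0,1)$ and $\gamma\in(0,1/2)$, functions with $m$ coordinates have a nonadaptive one-sided $\theta$-approximate tester with failure probability $\gamma$. It makes
$$O\big(\Lambda^3\epsilon^{-2}\log N\log(1/\gamma)\big)$$
queries, all in the support of $\mu$.

**Corollary 4.2.** For every known distribution on $\{0,1\}^d$, real-valued functions have an $O(\sqrt d)$-approximate tester with $O(\epsilon^{-2}d\log^3d)$ queries.

We treat one scale at a time.

**Definition 4.3.** An *$(r,\delta)$-witness* for $f$ is a symmetric distribution $M_f$ on ordered pairs $(x,y)$ whose marginal is pointwise at most $\mu/\delta$, and each of whose pairs satisfies
$$\rho(x,y)\le r\qquad\text{and}\qquad\|f(x)-f(y)\|>\theta r/2.$$

A witness depends on $f$, so the tester cannot sample from it. The main lemma replaces all witnesses by one distribution.

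**Lemma 4.4.** For every scale $r$ and every $\delta\in(0,1)$, there is a distribution $Q_r$ on pairs of support points at distance at most $r$ such that every $f$ with an $(r,\delta)$-witness satisfies
$$\Pr_{(x,y)\sim Q_r}\big[\|f(x)-f(y)\|>r\big]\ge \frac{c\,\delta^2}{\ln N}.$$
Here $c>0$ is an absolute constant.

### 4.1 Lipschitz tester

> **Algorithm 1.**
> 1. Set $\delta=\epsilon/\Lambda$.
> 2. For every scale $r$, draw $\lceil c^{-1}\delta^{-2}\ln N\ln(1/\gamma)\rceil$ independent pairs from $Q_r$.
> 3. Reject if some drawn pair has $\|f(x)-f(y)\|>\rho(x,y)$. Otherwise accept.

*Proof of Theorem 4.1.* The query bound is immediate, and Lipschitz functions are always accepted.

Let $f$ be $\epsilon$-far from $\theta$-Lipschitz. We use the standard relation between distance and matchings [FLN+02, CDJS15]. Put symmetric weights $w(x,y)\ge0$ on the pairs that violate the $\theta$-Lipschitz condition, maximizing the total weight subject to $\sum_yw(x,y)\le\mu(x)$ for all $x$. Let $W$ be the set of points where this constraint is tight. By maximality, $W$ meets every violating pair. Hence $\sum_{x,y}w(x,y)\ge\mu(W)>\epsilon$.

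For some scale $r$, the ordered pairs with distance in $(r/2,r]$ carry weight at least $\delta$. Normalizing these weights gives an $(r,\delta)$-witness. By Lemma 4.4, the pairs drawn at this scale all pass with probability at most $\gamma$. ∎

### 4.2 Random Walks and Proof of Lemma 4.4

We average the witnesses of a random function to obtain a reversible random walk. An entropy argument shows that, within about $\log N$ steps, the walk nearly forgets its first step. So a large jump of $f$ on a witness pair forces a large change of $f$ along an ordinary walk. If ordinary steps change $f$ by at most $r$, this is ruled out by the following diffusive bound.

**Claim 4.5** (cf. [NPSS06]). Let $X_0,\dots,X_n$ be a stationary reversible finite Markov chain. Suppose $a(x,y)=-a(y,x)$ and $|a|\le r$. Then for $z>0$,
$$\Pr\Big[\Big|\sum_{j=1}^na(X_{j-1},X_j)\Big|>(z+1)r\Big]\le4e^{-z^2/2n}.$$

*Proof.* Put $b(x)=\mathbb E[a(X_0,X_1)\mid X_0=x]$, and let
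$$S=\sum_{j=1}^n\big(a(X_{j-1},X_j)-b(X_{j-1})\big),\qquad S'=\sum_{j=1}^n\big(a(X_j,X_{j-1})-b(X_j)\big).$$
The terms of $S$ are martingale differences. By reversibility, so are the terms of $S'$ in reverse order. Each term has conditional range of length at most $2r$. By the Azuma–Hoeffding inequality, each of $|S|$ and $|S'|$ exceeds $zr$ with probability at most $2e^{-z^2/2n}$. Finally,
$$2\sum_j a(X_{j-1},X_j)=S-S'+b(X_0)-b(X_n).\qquad∎$$

*Proof of Lemma 4.4.* Say that $f$ *stretches* $(x,y)$ if $\|f(x)-f(y)\|>r$. There are finitely many possible sets of stretched pairs. Among the functions that have a witness, keep one for each such set, and fix its witness. By the minimax theorem it suffices to show the following: for every random choice $F$ from this finite family, some distribution $Q$ on support pairs at distance at most $r$ has
$$p:=\mathbb E_F\Pr_{(x,y)\sim Q}[F\text{ stretches }(x,y)]\ge c\delta^2/\ln N.$$

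**The walk.** Draw $F$, and then draw $(U,V)\sim M_F$. Let $Q$ be the unconditional law of $(U,V)$, and let $\pi$ be its marginal. Since $Q$ is symmetric, the kernel $P(x,y)=Q(x,y)/\pi(x)$ is reversible with respect to $\pi$. Let $X_0,X_1,\dots$ be the stationary chain with this kernel, independent of $F$.

Put $H_t=H(X_t\mid X_0)$, so that $H_0=0$ and $H_t\le\ln N$. Set
$$s=1+\tfrac15\ln(1/\delta),\qquad T=\lceil(\ln N)/s\rceil.$$
There is $t\in\{0,\dots,T-1\}$ with $H_{t+1}-H_t\le s$. Obtain $Z$ by taking $t$ steps of $P$ from $V$, using fresh randomness. Then $(U,V,Z)$ has the law of $(X_0,X_1,X_{t+1})$, and
$$I(F;Z\mid U)\le I(F,V;Z\mid U)=H(Z\mid U)-H(Z\mid V)=H_{t+1}-H_t\le s.\tag{2}$$

**Removing the dependence on $F$.** Define the likelihood ratios
$$L_V=\frac{\Pr[V,Z\mid F]}{\Pr[V,Z]}=\frac{\Pr[V\mid F]}{\pi(V)},\qquad L_U=\frac{\Pr[U,Z\mid F]}{\Pr[U,Z]}=\frac{\Pr[U\mid F]}{\pi(U)}\cdot Y,$$
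where $Y=\Pr[Z\mid F,U]/\Pr[Z\mid U]$ and all probabilities are evaluated at the sampled values.

We have $\Pr[U\mid F]\le\mu(U)/\delta$ and $\mathbb E[\mu(U)/\pi(U)]\le1$. So $\Pr[U\mid F]/\pi(U)\le10/\delta$ with probability at least $0.9$. The same holds for $V$.

By (2), $\mathbb E\ln Y\le s$. Also $\mathbb E(\ln Y)_-\le\mathbb E[1/Y]\le1$. Hence $\mathbb E(\ln Y)_+\le s+1$, and $Y\le e^{5(s+1)}=e^{10}/\delta$ with probability at least $0.8$. Altogether, with probability at least $0.6$,
$$\max(L_U,L_V)\le B:=10e^{10}/\delta^2.$$

Since $\|F(U)-F(V)\|>\theta r/2$, at least one of $F(U)$ and $F(V)$ is more than $\theta r/4$ away from $F(Z)$. For one of the two, this happens together with the bound $B$ with probability at least $0.3$. Changing measure, we find $n\in\{t,t+1\}$ such that
$$\Pr\big[\|F(X_n)-F(X_0)\|>\theta r/4\big]\ge0.3/B.\tag{3}$$
In (3) the function and the walk are independent, and $1\le n\le T$.

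**The diffusive bound.** Some step of the walk is stretched with probability at most $Tp$. We claim that the event in (3) occurs with no stretched step with probability at most $0.15/B$.

If $T=1$, this probability is zero, because $\theta\ge4$. Otherwise $T\le2(\ln N)/s$. Fix $F$ and a coordinate $j$. Let $a(x,y)=F_j(y)-F_j(x)$ on unstretched pairs and $a(x,y)=0$ on stretched pairs. Along a walk with no stretched step, these increments sum to $F_j(X_n)-F_j(X_0)$. By Claim 4.5 and a union bound over $j$, the probability is at most
$$4m\exp\Big(-\frac{s(\theta/4-1)^2}{4\ln N}\Big).$$
Since $\ln(4mB/0.15)=O(s\ln2m)$, this is at most $0.15/B$ when $C_0$ is large enough.

Now (3) gives $Tp\ge0.15/B$. As $T=O(\ln N)$, the lemma follows. ∎

### 4.3 Near-optimality of the approximation factor

The next bound uses the hidden direction idea of [FLN+02].

**Theorem 4.6.** Let $\mathcal T=\{1,\dots,4n\}^n$, with the Euclidean metric and the uniform distribution. Every nonadaptive one-sided $\theta$-approximate tester for real-valued functions with $\epsilon=1/3$ makes $\Omega(e^{n/16\theta^2})$ queries.

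Here $\log N=\Theta(n\log n)$ and $\Lambda=O(\log n)$. So $\mathrm{polylog}\,N$ queries force $\theta=\Omega(\sqrt{\log N}/\log\log N)$.

*Proof.* For uniform $w\in\{\pm1\}^n$, let $f_w(x)=2\theta\langle w,x\rangle/\sqrt n$. Each pair $(x,x+w)$ violates the $\theta$-Lipschitz condition. The grid contains $(1-\frac1{4n})^nN\ge3N/4$ such pairs, and each point is in at most two. Thus $f_w$ is $1/3$-far from $\theta$-Lipschitz.

By McShane's formula, a one-sided tester can reject only if two queried points violate the Lipschitz condition. By Hoeffding's inequality, a fixed pair does so with probability at most $2e^{-n/8\theta^2}$ over $w$. A tester with $q$ queries therefore has $q^2e^{-n/8\theta^2}\ge2/3$. ∎

## 5 An Adaptive Lower Bound over the Hypercube Domain

An *Ising model* is a distribution on $\{0,1\}^d$ proportional to the exponential of a quadratic polynomial.

**Theorem 5.1.** Let $d$ be sufficiently large, let $a$ be an integer with $16\le a\le(\frac1{150}\log_2d)^{1/3}$, and put $\theta=d^{1/(120a^2)}$. There is a distribution $\mu$ on $\{0,1\}^d$ for which every $\theta$-approximate tester for real-valued functions with $\epsilon=1/5$ makes more than $\theta^{2^a}$ queries. The tester may know $\mu$, be adaptive, and have two-sided error.

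The distribution can be chosen to have pairwise independent unbiased coordinates. Alternatively, it can be chosen to be an Ising model with coefficients of size $\mathrm{poly}(d)$.

**Corollary 5.2.** For large $d$, the following hold in the worst case over known distributions on $\{0,1\}^d$.

1. For each fixed $C\ge2$, testers with $d^C$ queries need factor $d^{\Omega(1/\log^2C)}$. In particular, a factor $d^{o(1)}$ requires superpolynomially many queries.
2. For an absolute $c>0$, the factor $2^{c(\log d)^{1/3}}$ requires $2^{2^{c(\log d)^{1/3}}}$ queries.

*Proof.* For the first part, take the least $a\ge16$ with $2^a\ge120Ca^2$. For the second, take the largest allowed $a$. ∎

The hard distribution is concentrated on a copy of a group with very many generators, each of which is a short move in the cube. The functions come from Gaussian fields that vary slowly along generators. In the far instances, one hidden generator nearly reverses the sign of the field. The covariances are almost unchanged, except on nearby pairs that differ by this generator.

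We fix the parameters
$$h=\Big\lfloor\frac{\log_2d}{15a^2}\Big\rfloor,\quad u=2^h,\quad b=2^a,\quad k=4ah,\quad \ell=bh,\quad D=2^\ell=u^b.$$
They satisfy
$$u^{15a^2}\le d\le u^{30a^2},\qquad 250a^2\le b\le u^{1/10}.\tag{4}$$
Also $u\to\infty$ as $d\to\infty$, uniformly in $a$. From now on we set $\theta=u^{1/4}$. This is at least the value in the theorem, so it suffices to rule out $\theta^b=D^{1/4}$ queries for this $\theta$.

### 5.1 The distribution

Let $\mathrm{RM}(j)$ be the space of polynomial functions $\mathbb F_2^\ell\to\mathbb F_2$ of degree at most $j$. Its minimum distance is $2^{\ell-j}$, and its dual is $\mathrm{RM}(\ell-j-1)$.

Let $G$ be the space of all functions $\mathbb F_2^\ell\to\mathbb F_2$ modulo $\mathrm{RM}(\ell-k-1)$. Its characters are
$$\chi_A(x)=(-1)^{\sum_iA(i)x(i)},\qquad A\in\mathrm{RM}(k),$$
and $\dim G\le(e\ell/k)^k\le u^{4a^2}$. For $i\in\mathbb F_2^\ell$, let $e_i\in G$ be the class of the indicator of $i$. These are the $D$ generators.

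Let $|x|$ be the least weight of a representative of $x$. If $|x|<2^k$, there is exactly one representative of weight below $2^k$. We call its support $\operatorname{supp}x$.

Let $\psi(x)=\Pr[\chi_A(x)=-1]$, where $A$ is the indicator of a uniformly random affine subspace of codimension $k$. We use the following result.

> **[BKSSZ10, Theorem 1].** There is an absolute $\epsilon_1>0$ such that a function at relative distance $\delta$ from $\mathrm{RM}(j)$ has odd sum on a random $(j+1)$-dimensional affine subspace with probability at least $\min(2^j\delta,\epsilon_1)$.

Take $j=\ell-k-1$, and use a union bound for the other direction. For an absolute $c_0>0$ this gives
$$c_0\min(|x|,2^k)\le2^k\psi(x)\le|x|.\tag{5}$$

**Lemma 5.3.** There are an injection $E:G\to\{0,1\}^d$, a number $r\in[1,d]$, and a distribution $\mu$ such that, for all $x,y\in G$, we have $\mu(Ex)\ge0.9/|G|$ and
$$\tfrac{c_0}8\,r\min(|x-y|,2^k)\le d_H(Ex,Ey)\le r|x-y|.\tag{6}$$
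The distribution can be of either kind in Theorem 5.1.

*Proof.* Choose $n\ge u^{5a^2}$ independent random affine subspaces of codimension $k$. Let $E_0x\in\{0,1\}^n$ list the parities of $x$ on them. For $x\ne0$, the expected weight of $E_0x$ is $n\psi(x)\ge c_0n2^{-k}\ge c_0u\dim G$. By Chernoff and union bounds, with probability $1-o(1)$ all these weights are within a factor $2$ of their expectations.

*Pairwise independence.* Take $n=d$, $E=E_0$ and $r=2n2^{-k}$, and let $\mu$ be uniform on $E(G)$. There are at least $2^{k(\ell-k)}\gg d^2$ subspaces, so we may assume that the chosen ones are distinct. Distinct nonzero linear forms on $G$ are unbiased and pairwise independent.

*Ising model.* Take $n=u^{5a^2}$. Compute $E_0x$ from the coordinates of $x$ in a basis, using at most $n\dim G$ XOR gates. Introduce a bit for each circuit input. For each gate with input bits $p,p'$, introduce an output bit $s$, a carry bit $t$, and the penalty $(p+p'-s-2t)^2$. This uses $n_1\le3n\dim G$ bits.

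Add $n_1$ copies of each of the $n$ circuit outputs, each with a squared-difference penalty. There are now at most $6u^{14a^2}\le d$ bits. Pad to length $d$ with bits $z$ that carry the penalty $z$.

The total penalty is a quadratic polynomial with nonnegative integer values. It has exactly one zero $Ex$ for each $x\in G$. Let $\mu$ be proportional to $\exp(-d\cdot\text{penalty})$. All points of $E(G)$ have equal mass, and the remaining mass is at most $(2/e)^d$. Finally, $d_H(Ex,Ey)$ is between $n_1$ and $2n_1$ times $d_H(E_0x,E_0y)$. So (6) holds with $r=4n_1n2^{-k}$. ∎

We identify $G$ with $E(G)$. Sums and differences of its points always refer to the group.

### 5.2 Two Gaussian fields

Put $\kappa(x)=(1-\psi(x))^{2^k/u}$. By (5),
$$\kappa(x)\ge1-|x|/u,\qquad\text{and}\qquad\kappa(x)\le e^{-c_0u}\le1/D\ \text{ if }|x|>u^2.\tag{7}$$
The last inequality uses $\ell\le u^{1/10}h=o(u)$.

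Now let $A$ be the product of $4h$ independent uniform elements of $\mathrm{RM}(a)$, so that $A\in\mathrm{RM}(k)$. The dual of $\mathrm{RM}(a)$ has minimum distance $2b$. Hence any $b+1$ values of $A$ are independent, and each equals $1$ with probability $u^{-4}$. Define
$$K(x)=\kappa(x)\,\mathbb E[\chi_A(x)],\qquad K_i(x)=\kappa(x)\,\mathbb E[\chi_A(x)\mid A(i)=1].$$
The function $1-\psi$ is a convex combination of characters, and so are $K$ and $K_i$. Therefore there are centered Gaussian fields $g$ and $g_i$ on $G$ with unit variances and with covariances $K(x-y)$ and $K_i(x-y)$.

**Lemma 5.4.** For every $i$:

1. $K_i(e_i)\le-1+1/u$.
2. If $|x|\le u^2$ and $i\notin\operatorname{supp}x$, then $K_i(x)\ge1-2|x|/u$.
3. $|K_i(x)-K(x)|\le2/D$, unless $|x|\le u^2$ and $i\in\operatorname{supp}x$.

*Proof.* The first part follows from $K_i(e_i)=-\kappa(e_i)$. For the second, pairwise independence gives $\mathbb E[\chi_A(x)\mid A(i)=1]\ge1-2|x|u^{-4}$. Hence $1-K_i(x)\le|x|/u+2|x|u^{-4}$.

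For $|x|>u^2$, the third part follows from (7). Otherwise, assume $i\notin\operatorname{supp}x$, and let $n$ count the ones of $A$ on $\operatorname{supp}x$. Taylor's theorem for $(1-z)^n$ at $z=2$ gives
$$\Big|\chi_A(x)-\sum_{j<b}(-2)^j\binom nj\Big|\le2^b\binom nb.$$
For $j\le b$, the expectation of $\binom nj$ is $\binom{|x|}ju^{-4j}$, with or without conditioning on $A(i)=1$. So the two expectations of $\chi_A(x)$ differ by at most $2(2|x|u^{-4})^b\le2/D$. ∎

### 5.3 The hard functions

The tester may query points outside $G$, so we extend the fields to the whole cube by a smoothed form of McShane's formula. Set
$$R=1000\theta r,\qquad L=64000\theta/c_0,\qquad\lambda=1000L\ell.$$
By (4), for large $d$,
$$L\lambda=o(u),\qquad R\le ud.\tag{8}$$

For $z\in\{0,1\}^d$, let $B(z)=\{y\in G:d_H(z,y)<4R\}$. By (6), any $y,y'\in B(z)$ satisfy $|y-y'|\le L$. Hence
$$|B(z)|\le(D+1)^L\le e^{\lambda/1000}.\tag{9}$$
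Fix a point $c(z)\in G$ nearest to $z$. It lies in $B(z)$ whenever $B(z)$ is nonempty. Put
$$B_i(z)=\{y\in B(z):i\notin\operatorname{supp}(y-c(z))\}.$$

Let $w(z,y)=\big(e^{-\lambda d_H(z,y)/R}-e^{-4\lambda}\big)_+$, which vanishes for $y\notin B(z)$. For a vector $g\in\mathbb R^G$, define
$$S_z(g)=1+\sum_{y\in B(z)}w(z,y)\,e^{\lambda(2+\sin g(y))},\qquad\Phi_z(g)=\frac R\lambda\ln S_z(g).$$
Define $\Phi_z^i$ in the same way, with $B_i(z)$ in place of $B(z)$.

Fix a probability density $\varphi\in C^2(\mathbb R)$ supported on $[0,1]$. Let the variables $\xi_z$ be independent with density $\varphi$, and independent of the fields. The two random functions are
$$f(z)=\tfrac12\big(\Phi_z(g)+\xi_z\big),\qquad f_i(z)=\tfrac12\big(\Phi_z^i(g_i)+\xi_z\big).$$
Both are nonnegative.

**Claim 5.5.** The function $f$ is always Lipschitz.

*Proof.* Let $z,z'$ be adjacent, and put $\eta=e^{\lambda/R}$. For $y\in B(z')$ we have $w(z',y)\le\eta w(z,y)+(\eta-1)e^{-4\lambda}$. Using (9),
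$$S_{z'}\le1+\eta(S_z-1)+(\eta-1)|B(z')|e^{-\lambda}\le\eta S_z.$$
By symmetry, $|\Phi_z-\Phi_{z'}|\le1$. Also $|\xi_z-\xi_{z'}|\le1$. ∎

**Claim 5.6.** For each $i$, with probability at least $0.98$, the function $f_i$ is $1/5$-far from $\theta$-Lipschitz.

*Proof.* Fix $x\in G$, so that $c(x)=x$. For $y\in B_i(x)$, Lemma 5.4 gives $\operatorname{Var}(g_i(y)-g_i(x))\le4L/u$. By (8) and (9), the probability that any of these differences exceeds $0.001$ in absolute value is at most
$$2\exp\big(\lambda/1000-u/(8\cdot10^6L)\big)=o(1).$$
If none does, then
$$\big|\Phi_x^i(g_i)/R-2-\sin g_i(x)\big|\le0.003.\tag{10}$$
For the lower bound in (10), keep only the term $y=x$, which has $w(x,x)\ge1/2$. For the upper bound, use (9) and $(\ln2)/\lambda\le0.001$.

Next, $g_i(x)+g_i(x+e_i)$ has variance at most $2/u$, so its absolute value is at most $0.001$ with probability $1-o(1)$. Since $g_i(x)$ is standard normal, $\Pr[|\sin g_i(x)|<0.01]<0.009$. Apply (10) at $x$ and at $x+e_i$. With probability at least $0.99$,
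$$|f_i(x)-f_i(x+e_i)|\ge\tfrac12(0.013R-1)>\theta r\ge\theta\,d_H(x,x+e_i).$$

The pairs $\{x,x+e_i\}$ form a perfect matching of $G$. By Markov's inequality, with probability at least $0.98$, at least half of them violate the $\theta$-Lipschitz condition. Any set meeting all these pairs has measure at least $0.9/4>1/5$. ∎

### 5.4 Indistinguishability and Proof of Theorem 5.1

**Lemma 5.7.** Fix a deterministic adaptive algorithm that makes $q$ distinct queries. Let $P$ and $P_i$ be the laws of its answer sequence on $f$ and on $f_i$. For uniform $i$,
$$\mathbb E_i\,\mathrm{TV}(P,P_i)=O(q^2u^2d^2/D).$$

*Proof.* Multiply the answers by $2$, and write them as $v=(v_1,\dots,v_q)$. The query $z_t$ is determined by $v_1,\dots,v_{t-1}$. Let $P_i'$ be the law of $v$ when the answers are $\Phi_z^i(g)+\xi_z$. This intermediate experiment uses the restricted sums but the original field.

**Step 1: restricting the sums.** Fix $g$ and $z$. Let $\omega_i$ be the fraction of $S_z(g)$ contributed by $B(z)\setminus B_i(z)$. Each $y$ is removed for at most $L$ indices, so $\sum_i\omega_i\le L$. We have
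$$\Phi_z-\Phi_z^i=-(R/\lambda)\ln(1-\omega_i).$$
Shifting $\varphi$ by $\sigma$ changes it by $O(|\sigma|)$ in total variation. Considering $\omega_i\le1/2$ and $\omega_i>1/2$ separately, we see that the two noisy answers are within total variation distance $O(R\omega_i)$.

Couple the two runs query by query for as long as their answers agree. The probability of a disagreement is at most the sum of these distances, in expectation along the run that defines $P$. That run does not depend on $i$. Therefore
$$\mathbb E_i\,\mathrm{TV}(P,P_i')=O(qRL/D).\tag{11}$$

**Step 2: exposed generators.** Say that $v$ *exposes* $i$ if, for some $s,t$,
$$|c(z_s)-c(z_t)|\le2u^2\qquad\text{and}\qquad i\in\operatorname{supp}(c(z_s)-c(z_t)).$$
Let $\mathcal E_i$ be the set of such $v$. Each $v$ exposes at most $q^2u^2$ indices, so
$$\mathbb E_i\,P(\mathcal E_i)\le q^2u^2/D.\tag{12}$$

For $v\notin\mathcal E_i$, we claim that
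$$|K_i(y-y')-K(y-y')|\le2/D\qquad\text{for all }y,y'\in\textstyle\bigcup_tB_i(z_t).\tag{13}$$
Let $y\in B_i(z_s)$ and $y'\in B_i(z_t)$. By Lemma 5.4 we may assume $|y-y'|\le u^2$. Then $|c(z_s)-c(z_t)|\le u^2+2L\le2u^2$. The supports of
$$y-c(z_s),\qquad c(z_s)-c(z_t),\qquad c(z_t)-y'$$
all avoid $i$, and their total size is less than $2^k$. So their symmetric difference is $\operatorname{supp}(y-y')$, and it avoids $i$ too. Lemma 5.4 now gives (13).

**Step 3: changing the field.** When the restricted sums are applied to a vector $g\in\mathbb R^G$, the answer sequence has density
$$p_v(g)=\prod_{t=1}^q\varphi\big(v_t-\Phi_{z_t}^i(g)\big).$$
Thus $P_i'$ and $P_i$ have densities $\mathbb E\,p_v(g)$ and $\mathbb E\,p_v(g_i)$. For fixed $v$ the queries are fixed. So $p_v$ is a $C^2$ function with bounded derivatives, and it depends only on the coordinates in $\bigcup_tB_i(z_t)$.

Take $g$ and $g_i$ independent, and put $g^\tau=\sqrt\tau\,g_i+\sqrt{1-\tau}\,g$. Gaussian integration by parts gives the standard interpolation identity
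$$\mathbb E\,p_v(g_i)-\mathbb E\,p_v(g)=\frac12\int_0^1\sum_{y,y'}(K_i-K)(y-y')\;\mathbb E\,\partial_y\partial_{y'}p_v(g^\tau)\,d\tau.$$
With (13), this yields
$$\int_{v\notin\mathcal E_i}\big|\mathbb E\,p_v(g_i)-\mathbb E\,p_v(g)\big|\,dv\le\frac1D\sup_g\int_{\mathbb R^q}\sum_{y,y'}|\partial_y\partial_{y'}p_v(g)|\,dv.\tag{14}$$

To bound the right side, let $\nu_y$ be the fraction that $y$ contributes to the argument of the logarithm in $\Phi_z^i$. Then $\sum_y\nu_y\le1$ and $\partial_y\Phi_z^i=R\nu_y\cos g(y)$. Also $\partial_{y'}\nu_y=\lambda\nu_y(\mathbf 1_{y=y'}-\nu_{y'})\cos g(y')$. Hence
$$\sum_y|\partial_y\Phi_z^i|\le R,\qquad\sum_{y,y'}|\partial_y\partial_{y'}\Phi_z^i|\le3R\lambda.$$
These bounds do not depend on the number of points in $B_i(z)$.

Write $\varphi_t,\varphi_t',\varphi_t''$ for the values of $\varphi,\varphi',\varphi''$ at $v_t-\Phi_{z_t}^i(g)$. By the product rule,
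$$\sum_{y,y'}|\partial_y\partial_{y'}p_v|\le R^2\sum_{s\ne t}|\varphi_s'\varphi_t'|\prod_{j\ne s,t}\varphi_j+\sum_t\big(R^2|\varphi_t''|+3R\lambda|\varphi_t'|\big)\prod_{j\ne t}\varphi_j.$$
Integrate each term in the order $v_q,v_{q-1},\dots,v_1$. The shift in the $t$-th factor depends only on earlier answers. So each integration contributes $1$, $\|\varphi'\|_1$ or $\|\varphi''\|_1$. The right side of (14) is therefore $O((q^2R^2+qR\lambda)/D)$.

**Conclusion.** The distance $\mathrm{TV}(P_i',P_i)$ is at most $P_i'(\mathcal E_i)$ plus the left side of (14). Moreover, $P_i'(\mathcal E_i)\le P(\mathcal E_i)+\mathrm{TV}(P,P_i')$. With (11) and (12),
$$\mathbb E_i\,\mathrm{TV}(P,P_i)=O\Big(\frac{qRL+q^2u^2+q^2R^2+qR\lambda}D\Big).$$
The lemma follows from (8). ∎

*Proof of Theorem 5.1.* Suppose that a tester makes at most $q\le D^{1/4}$ queries. We may assume that it makes exactly $q$ distinct queries. Any samples from $\mu$ can be counted among its random coins.

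By (4), $u^2d^2\le u^{62a^2}\le D^{1/4}$. Apply Lemma 5.7 to each setting of the coins. The acceptance probabilities on $f$ and on $f_i$, for uniform $i$, then differ by $O(D^{-1/4})=o(1)$. But the first is at least $2/3$ by Claim 5.5, and the second is at most $1/3+0.02$ by Claim 5.6. This is a contradiction. ∎

## 6 Discussions and Open Problems

**Privacy.** Theorem 3.1 makes no independence assumption, but it needs a known distribution and an oracle for output probabilities. Its test distributions come from the minimax theorem. They can be prepared once and reused for every program with the same parameters, but we do not know when they can be sampled efficiently. We also do not know whether the factor $\sqrt{\log|\Gamma|}$ is necessary.

**Lipschitz Testing.** We have not determined the exact exponent on the hypercube. With $d^C$ queries, the best factor that holds for all known distributions lies between $d^{\Omega(1/\log^2C)}$ and $O(\sqrt d)$. Can adaptive testers reach $d^\eta$ with polynomially many queries, for every fixed $\eta>0$? Our hard Ising models have strong couplings, and Theorem 5.1 says nothing about weakly dependent data.
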